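\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}{\mathcal}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\allowdisplaybreaks

\begin{document}

\title{On Multi-Stage Guessing: A Normal Form for Permutation-Invariant Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guesser adaptively queries a secret sequence $X^n$ over a fixed alphabet of size $m$ until it receives a winning answer. The set of admissible queries is closed under permutations of the coordinates and is otherwise arbitrary. We obtain three results.
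(1)~With noiseless answers, every strategy is matched on every sequence, up to a factor polynomial in $n$, by a strategy with at most $m$ stages. Each stage runs through a fixed list and either wins or reveals a component-wise function of $X^n$. The number $m$ cannot be lowered. A fixed-budget version holds for answers with independent noise.
(2)~For every source, we determine the least $\rho$-th moment of the number of queries up to a polynomial factor, provided that there are polynomially many possible answers and that each sequence has a query that wins with probability $e^{-O(n)}$.
(3)~If, in addition, the source is memoryless and the answers depend on the joint type of guess and secret, the guessing exponent is an optimization over joint types, with no auxiliary random variables. For any fixed number of distortion-threshold verifiers, it converges to a single-letter expression in conditional rate-distortion functions.
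\end{abstract}

\section{Introduction}

In the guessing problem of Massey \cite{Massey} and Arikan \cite{Arikan}, candidates for a secret $X^n$ are submitted until one is accepted. For a memoryless source, the least $\rho$-th moment of their number has exponential growth rate $\rho H_{1/(1+\rho)}(X)$, where $H_\alpha$ is the R\'enyi entropy. Every answer before the last is ``no,'' so a strategy is just a list.

Once other questions are allowed, a strategy becomes a decision tree of exponential depth. Graczyk and Sason \cite{GS} (see also \cite{GL}) studied a particular kind of tree. Their guesser first recovers $(f(X_1),\ldots,f(X_n))$ from one list and then $X^n$ from a second list. The resulting exponent is that of the more expensive stage,
\begin{equation}\label{eq:GS}
\rho\max\Bigl\{H_{\frac1{1+\rho}}\bigl(f(X)\bigr),\;H_{\frac1{1+\rho}}\bigl(X\,|\,f(X)\bigr)\Bigr\}.
\end{equation}
In that model, both the division into stages and the component-wise form of the intermediate knowledge are assumed.

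In this paper, we prove that both follow from symmetry. Fix the size $m$ of the source alphabet, and let the set of admissible queries be closed under permutations of the $n$ coordinates. Our results are as follows.
\begin{enumerate}[1)]
\item If the answers are noiseless, every deterministic strategy can be replaced by one with at most $m$ stages, each of which runs through a fixed list until it wins or learns a finer component-wise function of the secret. On every sequence, the number of queries grows by a factor of at most $m^{m+2}(n+1)^{3m+1}$ (Theorem~\ref{thm:normal}). With $m-1$ stages, the loss can be exponential (Proposition~\ref{prop:tight}). For answers with independent noise, the same structure suffices to win with probability $\frac12$ within a given budget, with an overhead that is polynomial in $n$, in the number of possible answers, and in the logarithm of the budget (Theorem~\ref{thm:noisy}).
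\item Suppose that there are polynomially many possible answers and that each sequence has a query that wins with probability $e^{-O(n)}$. For every source, with or without memory, the least $\rho$-th moment over all adaptive strategies is then within a polynomial factor of a quantity defined by convex programs in which no adaptivity appears (Theorem~\ref{thm:moment}).
\item Suppose further that the source is i.i.d.\ according to $P$ and that each of finitely many verifiers answers according to the joint type $J$ of the secret and the guess. Up to $O(\frac{\log n}{n})$, the guessing exponent is then
\begin{equation}\label{eq:intro}
\max_{Q,f}\Bigl\{\rho\min_{j,\;J:\,J_X=Q}\Bigl[I_J\bigl(X;U\,|\,f(X)\bigr)-\tfrac1n\log\lambda_j(J,f)\Bigr]-D(Q\|P)\Bigr\}.
\end{equation}
Here $f$ ranges over functions of one source letter, and $\lambda_j(J,f)$ measures how strongly verifier $j$ reacts when two source letters with the same value of $f$ are exchanged, or how likely it is to end the game (Theorem~\ref{thm:types}). Corollary~\ref{cor:dist} evaluates the limit for distortion-threshold verifiers.
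\end{enumerate}

Thus the ``most expensive stage'' rule behind \eqref{eq:GS} governs all of these games. The reason is Lemma~\ref{lem:refine}: whenever a query is answered differently on the secret and on a rearrangement of it, polynomially many further queries reveal a non-constant function of the source letter \emph{in every coordinate}. On the exponential scale, the guesser's knowledge therefore advances in jumps, and there is room for only $m-1$ of them.

Exact exponents are known for several games in which a strategy is a list, including guessing subject to distortion \cite{AM} and guessing through a noisy channel \cite{Noisy}. Hierarchical guessing with two distortion levels was studied in \cite{MRA,TNR} for a guesser who leaves the coarse level at its first success. Yueksel \cite{Yueksel} showed that, under hard caps on the number of calls, exact verifications can be postponed until after all auxiliary calls; the latter remain adaptive. The closest predecessor of Lemma~\ref{lem:refine} known to us is the center search attack on biometric matchers \cite{Pagnin,Durbet}, which recovers a template from one accepted guess and relies on the additive form of the distance. We also borrow the majority adversary from exact learning \cite{Angluin,Hegedus}, the classical notion of interchangeable variables of a function (see, e.g., \cite{BWY}), and randomized guessing lists (see, e.g., \cite{MC}).

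\section{Preliminaries}

Logarithms are natural unless a base is shown, and $[a:b]:=\{a,\ldots,b\}$. Section~\ref{sec:types} uses the method of types \cite[Chapter~11]{CT}. We use the following notation:
\begin{itemize}
\item The source alphabet $\set X$ has size $m\ge2$, and $n\ge2$.
\item A permutation $\sigma$ of $[1:n]$ acts on $\bx\in\set X^n$ by $(\sigma\bx)_{\sigma(i)}=x_i$. The transposition of $i$ and $j$ is $(i\,j)$, and $(i\,i)$ is the identity.
\item $\set F$ is the set of the $m^m$ maps $f\colon\set X\to\set X$, and $f(\bx):=(f(x_1),\ldots,f(x_n))$.
\end{itemize}

\begin{definition}[Query system]
Let $\set A$ be a finite set of answers that contains a winning answer $\star$. A query $q$ is a channel $W_q(\cdot|\bx)$ from $\set X^n$ to $\set A$. A query system is a finite set $\set Q$ of queries such that, for every $q\in\set Q$ and every permutation $\sigma$, the query $q\circ\sigma$ given by $W_{q\circ\sigma}(\cdot|\bx):=W_q(\cdot|\sigma\bx)$ belongs to $\set Q$. The system is noiseless if all its channels are deterministic, in which case $q(\bx)$ denotes the answer.
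\end{definition}

A strategy selects each query from $\set Q$ on the basis of the earlier answers, and it may give up. Every use of a channel involves fresh noise. The number of queries up to and including the first answer $\star$ is denoted by $G$, with $G=\infty$ if there is no such answer. Ancillary sequences are covered by letting $\set X$ be a product alphabet.

\begin{definition}[Descriptions and cells]
A partition $\Pi$ of $[1:n]$ describes $\bx$ if any two positions that carry the same letter lie in the same block. Let $\Gamma_\Pi$ be the group of permutations that preserve each block. A cell of $\Pi$ is an orbit $\Gamma_\Pi\bx$ of a sequence $\bx$ that $\Pi$ describes.
\end{definition}

The partitions that describe $\bx$ are the partitions into the level sets of $f(\bx)$, $f\in\set F$. They have at most $m$ blocks, and knowing one amounts to knowing $f(\bx)$ up to a renaming of its letters. The cells that contain $\bx$ are the sets
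\begin{equation}
C_f(\bx):=\{\bx' : \bx'\text{ has the type of }\bx\text{ and }f(\bx')=f(\bx)\},\qquad f\in\set F.
\end{equation}
For fixed $f$, these sets form a partition $\set C_f$ of $\set X^n$. A cell of $\Pi$ is specified by a type and an assignment of letters to blocks, so $\Pi$ has at most $m^m(n+1)^{m-1}$ cells. If $\bx$ lies in a cell $C$ of $\Pi$ and $\sigma$ is uniform on $\Gamma_\Pi$, then $\sigma\bx$ is uniform on $C$.

\begin{definition}[Staged strategy]
A staged strategy maintains a partition $\Pi$, which initially has one block. In each stage it runs through a list of queries that depends only on $\Pi$ and, if the strategy is randomized, on its coins. The stage ends when the strategy wins, gives up, or replaces $\Pi$ by a strictly finer partition with at most $m$ blocks.
\end{definition}

A staged strategy has at most $m$ stages.

\section{Multi-Stage Guessing: Noiseless Answers}\label{sec:noiseless}

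For each $\Pi$ and each $\sigma\in\Gamma_\Pi$, fix a factorization $\sigma=\tau_1\cdots\tau_r$ into $r\le n-1$ transpositions from $\Gamma_\Pi$. Let $\pi_p:=\tau_1\cdots\tau_p$, with $\pi_0$ the identity, and define
\begin{equation}
\Sigma(\sigma):=\{\pi_p\,\omega : p\in[0:r],\ \omega\text{ is a permutation that moves at most }2m\text{ positions}\}.
\end{equation}
This set contains $\sigma$ and the identity, and it has at most $B:=n^{2m+1}$ elements.

\begin{lemma}\label{lem:refine}
Let $\Pi$ describe $\bx$, let $\sigma\in\Gamma_\Pi$, and let $F$ be any function on $\set X^n$ with $F(\sigma\bx)\ne F(\bx)$. From the values $F(\pi\bx)$, $\pi\in\Sigma(\sigma)$, and with no other knowledge of $F$ or $\bx$, one can compute a partition that describes $\bx$ and is strictly finer than $\Pi$.
\end{lemma}

\begin{proof}
Choose $p$ with $F(\pi_p\bx)\ne F(\pi_{p-1}\bx)$. Write $\tau_p=(i\,j)$ and $F_0(\cdot):=F(\pi_{p-1}\,\cdot)$. Then $i$ and $j$ lie in one block of $\Pi$, we have $F_0((i\,j)\bx)\ne F_0(\bx)$, and $F_0(\omega\bx)$ is known whenever $\omega$ moves at most $2m$ positions.

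For $K\subseteq[1:n]$, let $\mathrm{Sym}(K)$ be the group of permutations that fix all positions outside $K$. For $k,l\in K$, write $k\sim_K l$ if
\begin{equation}
F_0\bigl(\omega\,(k\,l)\,\bx\bigr)=F_0(\omega\bx)\quad\text{for all }\omega\in\mathrm{Sym}(K).
\end{equation}
This relation can be computed when $|K|\le2m$. It is an equivalence relation. Indeed, the permutations $\tau\in\mathrm{Sym}(K)$ that satisfy $F_0(\omega\tau\bx)=F_0(\omega\bx)$ for all $\omega\in\mathrm{Sym}(K)$ form a group, and $(k\,k')=(k\,l)(l\,k')(k\,l)$ for distinct $k,l,k'$. Let $c(K)$ be the number of classes. Two properties follow from the definition:
\begin{enumerate}[a)]
\item If $x_k=x_l$, then $k\sim_Kl$. Hence $c(K)\le m$.
\item If $K\subseteq K'$, $k,l\in K$, and $k\sim_{K'}l$, then $k\sim_Kl$. Hence $c(K')\ge c(K)$, and in case of equality every class of $K'$ meets $K$.
\end{enumerate}
Start from $K=\{i,j\}$, for which $c(K)=2$. As long as there are positions $k,l$ (possibly equal) with $c(K\cup\{k,l\})>c(K)$, add them to $K$. Throughout, $|K|\le2c(K)-2\le2m-2$, so every set that is examined has at most $2m$ elements. When the process stops,
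\begin{equation}\label{eq:stable}
c(K\cup\{k,l\})=c(K)\quad\text{for all }k,l\in[1:n].
\end{equation}
By \eqref{eq:stable} and b), each position $k$ satisfies $k\sim_{K\cup\{k\}}k'$ for some $k'\in K$, and the $\sim_K$-class of $k'$ does not depend on the choice of $k'$. Call this class $g(k)$. By b), $g(i)\ne g(j)$.

Now let $x_k=x_l$ and $K':=K\cup\{k,l\}$. By a), \eqref{eq:stable}, and b), there is $k'\in K$ with $k\sim_{K'}l\sim_{K'}k'$. Applying b) to the subsets $K\cup\{k\}$ and $K\cup\{l\}$ of $K'$ gives $g(k)=g(l)$. Thus the partition into the level sets of $g$ describes $\bx$. So does its common refinement with $\Pi$, which separates $i$ from $j$.
\end{proof}

Assume for the rest of this section that $\set Q$ is noiseless. For a cell $C$ and a query $q$, fix a most frequent value of $q$ on $C$ and call it the \emph{default answer}. We say that $q$ \emph{exposes} $\bx\in C$ if $q(\bx)$ equals $\star$ or differs from the default answer.

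\begin{lemma}\label{lem:list}
For every deterministic strategy and every cell $C$, there is a list $L_C$ of queries such that each $\bx\in C$ with $G(\bx)<\infty$ is exposed by one of the first $G(\bx)$ entries of $L_C$.
\end{lemma}

\begin{proof}
Let $L_C$ consist of the queries that the strategy asks when it is always given the default answer. As long as no entry exposes $\bx$, the game on $\bx$ follows this list and is not won.
\end{proof}

The guesser does not know its cell, so it has to detect exposure by comparing answers. Let $C$ be a cell of $\Pi$. An answer other than the default is taken on at most half of $C$. If $q(\bx)$ is such an answer, then a uniform $\sigma\in\Gamma_\Pi$ satisfies $q(\sigma\bx)\ne q(\bx)$ with probability at least $\frac12$. Since $|C|<2^{nm}$, the union bound yields a nonempty set $T_{C,q}\subseteq\Gamma_\Pi$ of at most $nm$ permutations such that
\begin{equation}\label{eq:hit}
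\bx\in C\text{ and }q(\bx)\text{ is not the default}\quad\Longrightarrow\quad q(\sigma\bx)\ne q(\bx)\text{ for some }\sigma\in T_{C,q}.
\end{equation}

\medskip
\noindent\underline{Algorithm 1 (one stage, with current partition $\Pi$)}:
\begin{enumerate}[a)]
\item Take entries in round-robin order from the lists $L_C$, where $C$ ranges over the cells of $\Pi$.
\item For an entry $q$ of $L_C$ and for each $\sigma\in T_{C,q}$, ask the queries $q\circ\pi$, $\pi\in\Sigma(\sigma)$.
\item If the answers show that $q(\sigma\bx)\ne q(\bx)$, refine $\Pi$ by Lemma~\ref{lem:refine} with $F=q$, and end the stage.
\end{enumerate}
\medskip

The queries of a stage form a list that depends only on $\Pi$. By Lemma~\ref{lem:refine}, every partition produced describes $\bx$, whichever list $L_C$ triggered Step~c. In every stage, one of the cells of $\Pi$ therefore contains $\bx$. By Lemma~\ref{lem:list} and \eqref{eq:hit}, the stage wins or refines $\Pi$ within the first $G(\bx)$ entries of the list of that cell. It thus uses at most $m^m(n+1)^{m-1}\cdot nm\cdot B\cdot G(\bx)$ queries. Multiplying by the number of stages gives the following theorem.

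\begin{theorem}\label{thm:normal}
For every deterministic strategy in a noiseless query system, there is a deterministic staged strategy whose partitions always describe the secret and whose number of queries $G'$ satisfies
\begin{equation}
G'(\bx)\le m^{m+2}(n+1)^{3m+1}\,G(\bx)\quad\text{for all }\bx\in\set X^n.
\end{equation}
\end{theorem}

Since the bound is pointwise, it applies to all sources and all moments at once. It extends to randomized strategies by conditioning on their coins.

The number of stages is optimal even under a more generous definition. Let a \emph{round} be a list of queries that may depend on all earlier answers and may be abandoned at any time.

\begin{proposition}\label{prop:tight}
If $m$ divides $n$, there are a noiseless query system and a source for which $m$ rounds and $(m-1)n+1$ queries always suffice, whereas every strategy with $m-1$ rounds wins within $t$ queries with probability at most $(m-1)\,t\,2^{-n/m}$.
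\end{proposition}

\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\section{Multi-Stage Guessing: Noisy Answers}\label{sec:noisy}

We now allow an arbitrary query system.

\begin{theorem}\label{thm:noisy}
There is a constant $c=c(m)$ with the following property. For every strategy and every integer $t\ge1$, there is a randomized staged strategy that asks at most $n^c\,|\set A|\,t\log^3(2|\set A|t)$ queries and satisfies the following. On every $\bx$ on which the given strategy wins within $t$ queries with probability at least $\frac12$, the staged strategy has probability at least $\frac12$ of winning with all its partitions describing $\bx$.
\end{theorem}

We first replace exposure by a numerical score. Let $\psi_q(\bx):=\bigl(\sqrt{W_q(a|\bx)}\bigr)_{a\in\set A}$, and let $\|\cdot\|$ be the Euclidean norm. Given a cell $C$ of $\Pi$, consider the closed balls that are centered in $\psi_q(C)$ and contain $\psi_q(\bx)$ for more than half of the sequences $\bx\in C$. Take one of least radius, breaking ties lexicographically by the center. Its center $\psi^0_{C,q}$ is the entrywise square root of a probability mass function (PMF) on $\set A$, which we call the \emph{default PMF}. For $\bx\in C$ and a PMF $\mu$ on $\set Q$, define
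\begin{align}
\delta_C(q,\bx)&:=\|\psi_q(\bx)-\psi^0_{C,q}\|,\\
s_C(q,\bx)&:=W_q(\star|\bx)+\delta_C^2(q,\bx)\in[0,3],\\
s_C(\mu,\bx)&:=\sum_q\mu(q)\,s_C(q,\bx).
\end{align}
For $\sigma$ uniform on $\Gamma_\Pi$,
\begin{equation}\label{eq:median}
\prob\Bigl[\|\psi_q(\sigma\bx)-\psi_q(\bx)\|\ge\tfrac13\,\delta_C(q,\bx)\Bigr]\ge\tfrac12 .
\end{equation}
Indeed, if \eqref{eq:median} fails, then $\delta:=\delta_C(q,\bx)>0$, and the ball of radius $\delta/3$ around $\psi_q(\bx)$ holds more than half of $C$. The chosen ball then has radius at most $\delta/3$, and the two balls intersect. This gives $\delta\le2\delta/3$, a contradiction.

We prove Theorem~\ref{thm:noisy} in two parts.

\begin{lemma}\label{lem:converse}
For every strategy, every integer $t\ge1$, and every cell $C$, there is a PMF $\mu_{C,t}$ on $\set Q$ such that $s_C(\mu_{C,t},\bx)\ge\frac1{100t}$ for all $\bx\in C$ on which the strategy wins within $t$ queries with probability at least $\frac12$.
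\end{lemma}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\begin{lemma}\label{lem:direct}
Let $t\ge1$ be an integer, and let a PMF $\mu_C$ on $\set Q$ be given for each cell $C$. There is a randomized staged strategy with at most $n^{c}|\set A|\,t\log^3(2|\set A|t)$ queries, where $c=c(m)$, with the following property. If $s_C(\mu_C,\bx)\ge1/t$ for all cells $C\ni\bx$, then, with probability at least $\frac12$, it wins on $\bx$ and all its partitions describe $\bx$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:direct}.
\end{proof}

Theorem~\ref{thm:noisy} follows by applying Lemma~\ref{lem:direct} to the PMFs $\mu_{C,t}$, with $100t$ in place of $t$.

\subsection*{Guessing Moments for Arbitrary Sources}

From now on, we assume that for some constant $b>0$,
\begin{equation}\label{eq:A}
|\set A|\le n^b\qquad\text{and}\qquad\min_{\bx}\max_{q}W_q(\star|\bx)\ge e^{-bn}.
\end{equation}
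For a PMF $P_{X^n}$ on $\set X^n$ and $\rho>0$, define (with $0\cdot\infty=0$)
\begin{equation}\label{eq:Lambda}
\Lambda_\rho:=\max_{f\in\set F}\sum_{C\in\set C_f}\min_{\mu}\sum_{\bx\in C}\frac{P_{X^n}(\bx)}{s_C(\mu,\bx)^\rho}.
\end{equation}
Each inner minimization is a convex program over the PMFs on $\set Q$.

\begin{theorem}\label{thm:moment}
Under \eqref{eq:A}, there is a constant $c=c(m,b,\rho)$ such that, for every source,
\begin{equation}
n^{-c}\,\Lambda_\rho\le\inf\E[G^\rho]\le n^{c}\,\Lambda_\rho,
\end{equation}
where the infimum is over all adaptive strategies.
\end{theorem}

\begin{proof}
Let $\nu$ be the law of the query obtained by drawing a sequence uniformly from $\set X^n$ and taking its maximizer in \eqref{eq:A}. Then $s_C(\nu,\bx)\ge2^{-N}$ for all $C$ and $\bx\in C$, where $N:=\lceil n\log_2(me^b)\rceil$.

For the lower bound, fix a strategy. Let $t(\bx)$ be the least element of $\{1,2,4,\ldots\}$ such that the strategy wins on $\bx$ within $t(\bx)$ queries with probability at least $\frac12$, with $t(\bx)=\infty$ if there is none. Then
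\[
\E[G^\rho\,|\,X^n=\bx]\ge\tfrac12\bigl(t(\bx)/2\bigr)^\rho.
\]
Let $\mu_C$ be the average of $\nu$ and the PMFs $\mu_{C,2^h}$, $h\in[0:N]$. Using Lemma~\ref{lem:converse} when $t(\bx)\le2^N$ and $\nu$ otherwise, we get $1/s_C(\mu_C,\bx)\le100(N+2)\,t(\bx)$. Hence $\Lambda_\rho\le2\,(200(N+2))^\rho\,\E[G^\rho]$.

For the upper bound, let $\mu_C$ be the average of $\nu$ and a minimizer in \eqref{eq:Lambda}, and put
\[
T(\bx):=\max_{C\ni\bx}\frac1{s_C(\mu_C,\bx)}\in\bigl[\tfrac13,\,2^{N+1}\bigr].
\]
Bounding the maximum by a sum over $f\in\set F$ gives $\E[T(X^n)^\rho]\le2^\rho m^m\Lambda_\rho$. For each $h\in[0:N+1]$, run independent repetitions of the strategy of Lemma~\ref{lem:direct} with $t=2^h$, and interleave these $N+2$ processes query by query. Some $h$ satisfies $T(\bx)\le2^h\le3T(\bx)$. In that process, each repetition wins with probability at least $\frac12$ and, by \eqref{eq:A}, uses at most $n^{O(1)}T(\bx)$ queries. Therefore $\E[G^\rho\,|\,X^n=\bx]\le n^{O(1)}T(\bx)^\rho$.
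\end{proof}

To compare with \cite{Arikan}, let the only queries be ``Is $X^n=\bu$?'' and let $|C|\ge3$. The default answer is ``no,'' the score is $3$ when $\bu=\bx$ and $0$ otherwise, and the inner minimum in \eqref{eq:Lambda} is $3^{-\rho}\bigl(\sum_{\bx\in C}P_{X^n}(\bx)^{1/(1+\rho)}\bigr)^{1+\rho}$. Up to the constant, this is Arikan's expression restricted to the cell.

\section{Guessing Exponents: Memoryless Sources}\label{sec:types}

Let $X^n$ be i.i.d.\ according to $P$. There are verifiers $j\in[0:k]$ with finite alphabets $\set U_j$, where $k$ and the alphabets are fixed. A query submits some $\bu\in\set U_j^n$ to verifier $j$. The answer is drawn from a PMF $w_j(\cdot|J)$, where $J$ is the joint type of $(\bx,\bu)$. The dependence of $w_j$ on $J$ and on $n$ is arbitrary. For $f\in\set F$, define
\begin{equation}
\lambda_j(J,f):=w_j(\star|J)+\max_{J'}\Bigl\|\sqrt{w_j(\cdot|J)}-\sqrt{w_j(\cdot|J')}\Bigr\|^2 .
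\end{equation}
Here $J'$ ranges over the joint types of $((i\,l)\bx,\bu)$, where $(\bx,\bu)$ has joint type $J$ and $f(x_i)=f(x_l)$. For a denominator-$n$ type $Q$ on $\set X$, let
\begin{equation}
R_n(Q,f):=\min_{j}\;\min_{J:\,J_X=Q}\Bigl\{I_J\bigl(X;U\,|\,f(X)\bigr)-\tfrac1n\log\lambda_j(J,f)\Bigr\},
\end{equation}
where $J$ ranges over the denominator-$n$ types on $\set X\times\set U_j$.

\begin{theorem}\label{thm:types}
Under \eqref{eq:A}, for every $\rho>0$,
\begin{equation}\label{eq:types}
\frac1n\log\inf\E[G^\rho]=\max_{Q,\;f\in\set F}\bigl\{\rho R_n(Q,f)-D(Q\|P)\bigr\}+O\Bigl(\frac{\log n}n\Bigr),
\end{equation}
where $Q$ ranges over the denominator-$n$ types. The implied constant depends only on $b$, $k$, $\rho$, $m$, and the sizes $|\set U_j|$. One randomized strategy, which depends on neither $P$ nor $\rho$, attains the right-hand side.
\end{theorem}

\begin{proof}
Fix $f$ and a cell $C\in\set C_f$. Let $Q$ be its type, $\by$ the common value of $f(\bx)$ on $C$, and $\Pi$ the partition into the level sets of $\by$. Let $\bX$ be uniform on $C$, and put $\gamma(C):=\max_q\E[s_C(q,\bX)]$. We first claim that
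\begin{equation}\label{eq:gamma}
\min_\mu\E\bigl[s_C(\mu,\bX)^{-\rho}\bigr]=\gamma(C)^{-\rho}.
\end{equation}
Jensen's inequality gives ``$\ge$''. The default PMF depends only on the law of $\psi_q(\bX)$, so $s_C(q\circ\sigma,\bx)=s_C(q,\sigma\bx)$ for $\sigma\in\Gamma_\Pi$. If $q$ attains $\gamma(C)$ and $\mu$ is the law of $q\circ\sigma$ for uniform $\sigma\in\Gamma_\Pi$, then $s_C(\mu,\bx)=\gamma(C)$ for all $\bx\in C$. This proves \eqref{eq:gamma}. Since $P_{X^n}$ is constant on $C$, this $\mu$ is a minimizer in \eqref{eq:Lambda}. It depends on neither $P$ nor $\rho$, and hence neither does the strategy in the proof of Theorem~\ref{thm:moment}.

Next, fix $q=(j,\bu)$ and abbreviate $\delta(\bx):=\delta_C(q,\bx)$. Let $\Delta(\bx):=\max_\tau\|\psi_q(\tau\bx)-\psi_q(\bx)\|$, where $\tau$ ranges over the identity and the transpositions in $\Gamma_\Pi$. The triangle inequality gives
\begin{equation}\label{eq:cmp1}
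\E[\Delta^2(\bX)]\le\sum_{\tau\ne\mathrm{id}}\E\bigl[(\delta(\bX)+\delta(\tau\bX))^2\bigr]\le2n^2\,\E[\delta^2(\bX)].
\end{equation}
In the other direction, let $\sigma$ be uniform on $\Gamma_\Pi$ and independent of $\bX$. Then
\begin{equation}\label{eq:cmp2}
\E[\delta^2(\bX)]\le18\,\E\|\psi_q(\sigma\bX)-\psi_q(\bX)\|^2\le18n^2\,\E[\Delta^2(\bX)].
\end{equation}
The first inequality follows from \eqref{eq:median}. For the second, fix $\sigma$, pass from $\bX$ to $\sigma\bX$ by fewer than $n$ transpositions, and use the Cauchy--Schwarz inequality and the fact that each intermediate sequence is uniform on $C$.

Let $J(\bx,\bu)$ denote the joint type. Since $\lambda_j(J(\bx,\bu),f)=W_q(\star|\bx)+\Delta^2(\bx)$, \eqref{eq:cmp1} and \eqref{eq:cmp2} show that $\gamma(C)$ is within a factor $18n^2$ of
\[
\max_{j,\bu}\sum_J\prob[J(\bX,\bu)=J]\,\lambda_j(J,f).
\]
The probability vanishes unless $J_X=Q$ and the law of $(f(X),U)$ under $J$ is the joint type of $(\by,\bu)$. In that case it is a ratio of the sizes of two conditional type classes, namely
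\[
\exp\Bigl(nH_J\bigl(X\,|\,f(X),U\bigr)-nH_J\bigl(X\,|\,f(X)\bigr)+O(\log n)\Bigr).
\]
Every $J$ with $J_X=Q$ occurs for some $\bu$, and there are polynomially many types. Hence $\gamma(C)=\exp(-nR_n(Q,f)+O(\log n))$. The cells in $\set C_f$ of type $Q$ have total probability $\exp(-nD(Q\|P)+O(\log n))$. Now \eqref{eq:types} follows from \eqref{eq:gamma} and Theorem~\ref{thm:moment}.
\end{proof}

\subsection*{Distortion-Threshold Verifiers}

For $j\in[0:k]$, fix a distortion measure $d_j\colon\set X\times\set U_j\to[0,\infty)$ with $\min_ud_j(a,u)=0$ for all $a$, and a level $D_j\ge0$. If $D_j=0$, only the zeros of $d_j$ matter, and we take $d_j$ to be $\{0,1\}$-valued. Verifier $j$ tests whether $\sum_id_j(x_i,u_i)\le nD_j$.
\begin{itemize}
\item Verifier $0$ answers $\star$ if its test is passed, and ``no'' otherwise.
\item Verifier $j\ge1$ reports the outcome through a binary symmetric channel with crossover probability $\frac12(1-e^{-n\theta_j})$, where $\theta_j\ge0$. The case $\theta_j=0$ is noiseless. We assume that $D_j<\min_a\max_ud_j(a,u)$, so that each secret fails the test for some guess.
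\end{itemize}
Put $\theta_0:=0$. Let $Z_j:=d_j(X,\cdot)$ be the row of the distortion matrix selected by $X$, and let $Z_{\set S}:=(Z_j)_{j\in\set S}$ for $\set S\subseteq[1:k]$. Define
\begin{equation}\label{eq:Rj}
R_j(Q|\set S):=\min_J I_J(X;U\,|\,Z_{\set S}).
\end{equation}
The minimum is over the PMFs $J$ on $\set X\times\set U_j$ with $J_X=Q$ that satisfy $\E_J[d_0]\le D_0$ if $j=0$, and $\E_J[d_j]=D_j$ if $j\ge1$.

\begin{corollary}\label{cor:dist}
For these verifiers and every $\rho>0$,
\begin{equation}\label{eq:dist}
\lim_{n\to\infty}\frac1n\log\inf\E[G^\rho]=\sup_Q\Bigl\{\rho\max_{\set S\subseteq[1:k]}\;\min_{j\in[0:k]\setminus\set S}\bigl[R_j(Q|\set S)+2\theta_j\bigr]-D(Q\|P)\Bigr\},
\end{equation}
where the supremum is over all PMFs on $\set X$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:dist}.
\end{proof}

Thus the threshold and the noise of an ancillary verifier determine only the cost of using it. What it reveals is the entire sequence of rows $Z_j$. For $k=0$, \eqref{eq:dist} is the exponent of Arikan and Merhav \cite{AM}. We give two further cases, both with $k=1$ and $\theta_1=0$.
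\begin{enumerate}[a)]
\item Let $X=(A,Y)$, where verifier $0$ checks $A^n$ exactly and verifier $1$ checks $Y^n$ exactly. The max--min in \eqref{eq:dist} equals $\min\{H_Q(A),\max\{H_Q(Y),H_Q(A|Y)\}\}$, which is the expression in \cite[Theorem~3]{GS}. Our guesser may return to a verifier that it has left. The protocol of \cite{GS} forbids this, and \eqref{eq:dist} makes no claim about that protocol.
\item Let the source be binary and uniform, with Hamming distortions and $D_0\le D_1\le\frac12$. Then $Z_1$ determines $X$, and the exponent is $\rho(\log2-h_{\mathrm b}(D_1))$ regardless of $D_0$, where $h_{\mathrm b}$ is the binary entropy. A guesser who must leave verifier $1$ at its first success reaches only $O(t^2)$ Hamming balls of radius $nD_0$ within $t$ queries, so its exponent is at least $\frac\rho2(\log2-h_{\mathrm b}(D_0))$.
\end{enumerate}

\section{Summary and Outlook}

Over a fixed alphabet, guessing a chain of component-wise functions is optimal up to a polynomial factor for every noiseless permutation-invariant query system (Theorem~\ref{thm:normal}), and a fixed-budget version holds with noise (Theorem~\ref{thm:noisy}). Under \eqref{eq:A}, this determines the guessing moments of arbitrary sources up to a polynomial factor (Theorem~\ref{thm:moment}) and the exponent of memoryless sources with type-based verifiers (Theorem~\ref{thm:types}). The following questions remain open:
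\begin{enumerate}[1)]
\item What is the least possible overhead in Theorem~\ref{thm:normal}? Our bound has degree $3m+1$ in $n$, and it counts queries but not computation.
\item The quantity \eqref{eq:Lambda} applies to Markov sources but is not single-letter. When does its growth rate have a closed form?
\item If the verifiers depend on sliding-window statistics, do sliding-block functions take the place of component-wise ones?
\end{enumerate}

\appendices

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Let $\set X=[1:m]$, and let $X^n$ be uniform on the sequences in which each letter appears $n/m$ times. Put $f_j(a):=\min\{a,j\}$, so that $f_1$ is constant and $f_m$ is the identity. For $j<m$, a query of level $j$ is a pair $(\bu,i)$. It returns $f_{j+1}(x_i)$ if $f_j(\bx)=\bu$, and ``no'' otherwise. A query $\bu$ of level $m$ returns $\star$ if $\bx=\bu$, and ``no'' otherwise. This set of queries is closed under permutations. Once $f_j(\bx)$ is known, $n$ queries of level $j$ reveal $f_{j+1}(\bx)$, which proves the first claim.

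For the second claim, we may assume that the strategy is deterministic and that each list has at most $t$ entries. Modify the game so that, in round $r\le m-1$, all queries of level above $r$ are answered ``no.'' The modified game is never won. By induction, its list in round $r$ is a function of $f_r(X^n)$. Given $f_r(X^n)$, each $f_j(X^n)$ with $j>r$ is uniform on at least $\binom{2n/m}{n/m}\ge2^{n/m}$ values. Hence the modification alters some answer with probability at most $(m-1)\,t\,2^{-n/m}$. If it alters none, the two games coincide.

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}

The argument is a stopped form of the subadditivity of the squared Hellinger distance (cf.\ \cite{Jayram}). Extend the strategy arbitrarily so that it asks exactly $t$ queries, even after an answer $\star$. In the \emph{reference run}, each query $q$ is answered according to its default PMF on $C$. Let $\mu_{C,t}$ be the law of a uniformly chosen query of this run. It does not depend on $\bx$.

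Fix $\bx\in C$ and $\eta:=1/25$. For the analysis, truncate the strategy so that it halts just before the query that would raise the running sum of the scores $s_C(q,\bx)$ above $\eta$. Condition on its coins, and compare the true run on $\bx$ with the reference run.

Consider a history whose running sum is $\eta-z$. We claim that the two laws of the remaining answers have Bhattacharyya coefficient at least $1-z/2$. This is clear if the strategy halts. Otherwise, let $q$ be the next query, with $\delta=\delta_C(q,\bx)$ and $s=s_C(q,\bx)\in[\delta^2,z]$. The two laws of its answer have coefficient $1-\delta^2/2$. By backward induction, the coefficient of the remaining answers is at least
\[
\Bigl(1-\frac{\delta^2}2\Bigr)\Bigl(1-\frac{z-s}2\Bigr)\ge1-\frac z2 .
\]
The total variation distance between the two truncated transcripts is therefore at most $\sqrt{1-(1-\eta/2)^2}\le\sqrt\eta$.

We now average over the coins. In the true run, the truncated strategy receives $\star$ with probability at most $\eta$, since $W_q(\star|\bx)\le s_C(q,\bx)$. In the reference run, Markov's inequality shows that it halts early with probability at most $t\,s_C(\mu_{C,t},\bx)/\eta$. Thus
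\[
\prob[G\le t\,|\,X^n=\bx]\le\eta+\sqrt\eta+\frac{t\,s_C(\mu_{C,t},\bx)}{\eta}=0.24+25\,t\,s_C(\mu_{C,t},\bx),
\]
and the lemma follows.

\section{Proof of Lemma~\ref{lem:direct}}\label{app:direct}

Let $\ell:=\lceil\log_2(2t)\rceil$, and recall that $B=n^{2m+1}$. For each scale $h\in[0:\ell]$, put
\[
\varepsilon_h:=\frac{2^{-h/2}}{10B},\qquad
M_h:=\bigl\lceil12\log(4m)\,(\ell+1)\,t\,2^{-h}\bigr\rceil,\qquad
r_h:=\bigl\lceil c'\varepsilon_h^{-2}|\set A|\log(n|\set A|t)\bigr\rceil,
\]
where $c'=c'(m)$ is chosen below.

\medskip
\noindent\underline{Algorithm 2 (one noisy stage, with current partition $\Pi$)}:
\begin{enumerate}[a)]
\item For each cell $C$ of $\Pi$ and each scale $h$, draw $M_h$ independent pairs $(q,\sigma)$, with $q\sim\mu_C$ and, independently, $\sigma$ uniform on $\Gamma_\Pi$. Perform Steps b--d for one pair after another.
\item For each $\pi\in\Sigma(\sigma)$, ask $q\circ\pi$ a total of $r_h$ times. Let $\hat\psi_\pi$ be the entrywise square root of the empirical PMF of the answers.
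\item Form a graph on $\Sigma(\sigma)$ by joining $\pi$ and $\pi'$ when $\|\hat\psi_\pi-\hat\psi_{\pi'}\|\le2\varepsilon_h$.
\item If $\sigma$ and the identity lie in different connected components, run the procedure of Lemma~\ref{lem:refine} with the component of $\pi$ in place of $F(\pi\bx)$, and end the stage.
\end{enumerate}
\medskip
The strategy gives up if the pairs are exhausted, or if Step~d fails to produce a strictly finer partition with at most $m$ blocks. Since $2^\ell\le4t$, we have $M_h2^h=O((\ell+1)t)$, with a constant depending on $m$. The total number of queries is at most
\[
m\cdot m^m(n+1)^{m-1}B\sum_{h}M_hr_h\le n^c\,|\set A|\,t\log^3(2|\set A|t).
\]

\emph{Accuracy.} For the analysis, let Step~b be completed even if $\star$ appears. Call the run \emph{accurate} if $\|\hat\psi_\pi-\psi_q(\pi\bx)\|\le\varepsilon_h$ for every estimate. For the empirical PMF $\hat W$ of $r$ samples from $W$, the inequality $\|\sqrt{\hat W}-\sqrt W\|^2\le D(\hat W\|W)$ and \cite[Theorem~11.2.1]{CT} give
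\[
\prob\Bigl[\bigl\|\sqrt{\hat W}-\sqrt W\bigr\|>\varepsilon\Bigr]\le\prob\bigl[D(\hat W\|W)>\varepsilon^2\bigr]\le(r+1)^{|\set A|}e^{-r\varepsilon^2}.
\]
Both $\varepsilon_h^{-2}$ and the number of estimates are at most $(nt)^{O(1)}$, with a constant depending on $m$. For $c'$ large enough, the run is therefore accurate with probability at least $\frac34$.

In an accurate run, $\pi$ and $\pi'$ are joined whenever $\pi\bx=\pi'\bx$. The component of $\pi$ is thus a function of the sequence $\pi\bx$, and Lemma~\ref{lem:refine} applies. Consequently Step~d never fails, and all partitions describe $\bx$. Moreover, if $\sigma$ and the identity lie in the same component, then
\begin{equation}\label{eq:comp}
\|\psi_q(\sigma\bx)-\psi_q(\bx)\|\le2\varepsilon_h+2(B-1)\varepsilon_h=\tfrac15\,2^{-h/2}.
\end{equation}

\emph{Progress.} Suppose that $\Pi$ describes $\bx$, and let $C$ be its cell that contains $\bx$. For $q\sim\mu_C$,
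\[
\frac1t\le\E[s_C(q,\bx)]\le2^{-\ell}+3\sum_{h=0}^\ell2^{-h}\,\prob\bigl[s_C(q,\bx)\ge2^{-h}\bigr].
\]
Hence some scale $h$ satisfies $\prob[s_C(q,\bx)\ge2^{-h}]\ge2^h/(6t(\ell+1))$. Call a pair drawn for $C$ at this scale \emph{good} if $s_C(q,\bx)\ge2^{-h}$ and the event in \eqref{eq:median} occurs. Each pair is good with probability at least $2^h/(12t(\ell+1))$. So none of the $M_h$ pairs is good with probability at most $1/(4m)$.

Suppose that an accurate run reaches a good pair. If $W_q(\star|\bx)\ge2^{-h-1}$, then the $\star$-coordinate of $\psi_q(\bx)$ exceeds $\varepsilon_h$. By accuracy, $\star$ is among the answers to $q$, and the game is won. Otherwise $\delta_C^2(q,\bx)\ge2^{-h-1}$, so
\[
\|\psi_q(\sigma\bx)-\psi_q(\bx)\|\ge\frac{2^{-h/2}}{3\sqrt2}>\tfrac15\,2^{-h/2}.
\]
By \eqref{eq:comp}, Step~d then refines $\Pi$.

Outside an event of probability at most $\frac14+m\cdot\frac1{4m}=\frac12$, every stage thus wins or produces a strictly finer partition that describes $\bx$. The latter can happen at most $m-1$ times.

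\section{Proof of Corollary~\ref{cor:dist}}\label{app:dist}

Condition \eqref{eq:A} holds, so Theorem~\ref{thm:types} applies. Call $J$ \emph{critical} for $(j,f)$ if $\lambda_j(J,f)>0$. This means that exchanging two source letters with the same value of $f$ can change the outcome of test $j$, or that $j=0$ and the test is passed. The squared distance between the square roots of the PMFs $(\frac{1+\epsilon}2,\frac{1-\epsilon}2)$ and $(\frac{1-\epsilon}2,\frac{1+\epsilon}2)$ is $2-2\sqrt{1-\epsilon^2}\in[\epsilon^2,2\epsilon^2]$. Hence, for critical $J$,
\[
-\tfrac1n\log\lambda_j(J,f)=2\theta_j+O(1/n).
\]

\emph{Lower bound.} Fix $\set S$ and a PMF $Q$ with $D(Q\|P)<\infty$. Choose types $Q_n\to Q$ that vanish wherever $Q$ does, and let $f$ have the same level sets as $Z_{\set S}$. For $j\in\set S$, the admissible exchanges preserve the total distortion, so no type is critical. For $j\notin\set S$, a critical type satisfies the distortion constraint of \eqref{eq:Rj} up to $O(1/n)$. By compactness and continuity,
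\[
\liminf_{n\to\infty}R_n(Q_n,f)\ge\min_{j\notin\set S}\bigl[R_j(Q|\set S)+2\theta_j\bigr].
\]

\emph{Upper bound.} Pass to a subsequence that attains the limit superior of \eqref{eq:types} and along which the maximizers $(Q_n,f)$ have $f$ fixed and $Q_n\to Q$. Then $D(Q_n\|P)\to D(Q\|P)$. Let $\set S$ be the set of $j\ge1$ for which $Z_j$ is a function of $f(X)$ on the support of $Q$. Fix $j\in[0:k]\setminus\set S$, and let $J^*$ attain \eqref{eq:Rj}. Since $Z_{\set S}$ is a function of $f(X)$ under $Q$, the chain rule gives
\[
I_{J^*}\bigl(X;U\,|\,f(X)\bigr)\le I_{J^*}(X;U\,|\,Z_{\set S})=R_j(Q|\set S).
\]
It therefore suffices to find types $J_n\to J^*$ that are critical for $(j,f)$ and have $X$-marginal $Q_n$.

Start from pairs $(\bx,\bu)$ in which $\bx$ has type $Q_n$ and whose joint types tend to $J^*$. We will change only $o(n)$ positions. To \emph{lower} a position means to replace $u_i$ by a letter of zero distortion, and to \emph{raise} it means to replace $u_i$ by a letter of maximal distortion. An operation that changes the total distortion changes it by at least a positive constant and by at most $d_{\max}:=\max d_j$.

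If $j=0$, the total distortion is at most $nD_0+o(n)$. After lowering $o(n)$ positions, the test is passed, and the joint type is critical.

If $j\ge1$, then $j\notin\set S$ yields letters $a,a'$ in the support of $Q$ with $f(a)=f(a')$ and with different rows of $d_j$. There are two cases.
\begin{enumerate}[a)]
\item Let $D_j=0$. Lowering $o(n)$ positions makes the total zero. Interchanging $a$ and $a'$ if necessary, there is $v$ with $d_j(a,v)=0$ and $d_j(a',v)=1$. Put $u_i=v$ at one position with $x_i=a$. The test is passed, and it fails after this $a$ is exchanged with an $a'$. So the joint type is critical.
\item Let $D_j>0$. Both rows have minimum zero, so their difference is not constant. Hence there are $v,v'$ with
\[
\beta:=d_j(a',v)+d_j(a,v')-d_j(a,v)-d_j(a',v')>0 .
\]
Fix an integer $L\ge d_{\max}/\beta$. Reserve $L$ positions with $x_i=a$ and set $u_i=v$ there. Reserve $L$ positions with $x_i=a'$ and set $u_i=v'$ there. The total is still $nD_j+o(n)$. Since $0<D_j<\min_x\max_ud_j(x,u)$, for large $n$ we can bring it into $(nD_j-d_{\max},\,nD_j]$ by lowering or raising $o(n)$ unreserved positions. Now exchange the reserved letters $a$ and $a'$ of $\bx$, one pair at a time. Each exchange preserves the type of $\bx$ and adds $\beta$ to the total, so one of them crosses the threshold. The joint type just before that exchange is critical.
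\end{enumerate}
Thus $\limsup R_n(Q_n,f)\le\min_{j\notin\set S}[R_j(Q|\set S)+2\theta_j]$ along the subsequence, which completes the proof.

\begin{thebibliography}{99}

\bibitem{Massey} J.~L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1994, p.~204.

\bibitem{Arikan} E.~Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~99--105, 1996.

\bibitem{GS} R.~Graczyk and I.~Sason, ``On two-stage guessing,'' \emph{Information}, vol.~12, no.~4, paper~159, 2021.

\bibitem{GL} R.~Graczyk and A.~Lapidoth, ``Two-stage guessing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.

\bibitem{AM} E.~Arikan and N.~Merhav, ``Guessing subject to distortion,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, pp.~1041--1056, 1998.

\bibitem{Noisy} N.~Merhav, ``Noisy guesses,'' arXiv:1910.00215, 2019.

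\bibitem{MRA} N.~Merhav, R.~M. Roth, and E.~Arikan, ``Hierarchical guessing with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~1, pp.~330--337, 1999.

\bibitem{TNR} E.~Tuncel, J.~Nayak, and K.~Rose, ``On hierarchical type covering,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, 2005.

\bibitem{Yueksel} H.~Yueksel, ``Verification with transfer: Exact information frontiers and their price in calls,'' arXiv:2610.12211, 2026.

\bibitem{Pagnin} E.~Pagnin, C.~Dimitrakakis, A.~Abidin, and A.~Mitrokotsa, ``On the leakage of information in biometric authentication,'' in \emph{Proc. INDOCRYPT}, 2014, pp.~265--280.

\bibitem{Durbet} A.~Durbet, K.~Thiry-Atighehchi, D.~Chagnon, and P.-M. Grollemund, ``Exploit the leak: Understanding risks in biometric matchers,'' arXiv:2307.13717, 2023.

\bibitem{Angluin} D.~Angluin, ``Queries and concept learning,'' \emph{Machine Learning}, vol.~2, pp.~319--342, 1988.

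\bibitem{Hegedus} T.~Heged\H{u}s, ``Generalized teaching dimensions and the query complexity of learning,'' in \emph{Proc. Conf. Computational Learning Theory}, 1995, pp.~108--117.

\bibitem{BWY} E.~Blais, A.~Weinstein, and Y.~Yoshida, ``Partially symmetric functions are efficiently isomorphism testable,'' \emph{SIAM J. Comput.}, vol.~44, no.~2, pp.~411--432, 2015.

\bibitem{MC} N.~Merhav and A.~Cohen, ``Universal randomized guessing with application to asynchronous decentralized brute-force attacks,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, pp.~114--129, 2020.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Jayram} T.~S. Jayram, ``Hellinger strikes back: A note on the multi-party information complexity of AND,'' in \emph{Proc. APPROX--RANDOM}, 2009, pp.~562--573.

\end{thebibliography}

\end{document}
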